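# Which copulas are determined by their Kendall plots?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-panel Kendall plot of a $d$-dimensional random vector displays the Kendall distribution functions of its $2^d$ reflections. We find the copulas that this plot identifies among all absolutely continuous copulas. The classification covers all real-analytic copulas with positive density, subject to a mild boundary condition when $d>2$. For $d=2$ the identified copulas form an explicit two-parameter family, which contains the Plackett, Frank and Cauchy copulas. For $d>2$ only the independence copula is identified. Every other copula in the class, the dependent Gaussian ones included, shares all its Kendall plots with a different copula that has a smooth positive density. If a single panel is omitted, no copula in the class is identified.

## 1. Introduction and Literature Review

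The dependence structure of a continuous random vector is a function of $d$ variables, and it is often examined through curves that are easier to draw and to estimate. In this paper, we ask when the Kendall curves retain all of the information.

The Kendall distribution function of $\boldsymbol X\sim F$ is the distribution function of $F(\boldsymbol X)$. It underlies the inference procedures of Genest and Rivest (1993) and the Kendall plot of Genest and Boies (2003). Within the Archimedean class it identifies the copula. This is due to Genest and Rivest (1993) for $d=2$, Genest, Nešlehová and Ziegel (2011) for $d=3$, and Dietrich (2026) for every $d$. Outside that class one Kendall function is not enough; see Ghoudi, Khoudraji and Rivest (1998) and Nelsen et al. (2003).

Vexler, Afendras and Markatou (2019) proposed to draw the Kendall plots of all four reflections of a random pair. Afendras, Markatou and Vexler (2020) extended the proposal to $2^d$ panels, and built an index of mutual dependence from the areas under the Kendall curves (AUK). Any such index is limited by the information in the panels, and to our knowledge that information has not been described. The nearest problem we know is that of forcing a permuton by finitely many pattern densities (Glebov et al., 2015; Chan et al., 2020). Here, however, each panel imposes a continuum of nonlinear constraints.

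We prove two results. The first is positive. A bivariate copula is determined by its four panels whenever its quadrant probabilities have a constant cross-product ratio, either directly or after a sine or hyperbolic sine is applied to them. This condition joins the families of Plackett (1965) and Frank (1979) and the Cauchy copulas in one family, which we have not found in the literature. The second result is the converse. These copulas, and independence in higher dimensions, are the only regular copulas that are determined, and each of them needs every panel.

Several ideas in the proofs have precedents. The last step of the positive result is Hoeffding's (1948) principle that equality on the support suffices for absolutely continuous laws. At independence, our convex functional is the likelihood ratio of a table of orthant probabilities. That ratio was used by Einmahl and McKeague (2003), and Vexler et al. (2019) noticed the link between the total AUK and a likelihood. Starr and Walters (2018) characterized the Frank copula through a related convex function of four quadrant masses. For the converse, we combine oscillations in the spirit of Nash (1954) with a second-order perturbation argument. A finite-dimensional counterpart of the latter appears in Chan et al. (2020).

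Section 2 sets the notation. Section 3 treats the bivariate case and Section 4 treats general $d$. Section 5 applies the results to standard families, and Section 6 discusses their scope. All proofs are in the appendices.

## 2. Motivation, Notation and Regularity Conditions

Let $d\ge2$, $\mathbb I=(0,1)^d$ and $\mathbb S^d=\{-1,+1\}^d$. For a copula $C$, a random vector $\boldsymbol U\sim C$ and $s\in\mathbb S^d$, define
$$
T_s(x)=\mathbb P(s_iU_i\le s_ix_i\text{ for all }i),\qquad K_s(t)=\mathbb P\{T_s(\boldsymbol U)\le t\},\qquad \varepsilon_s=s_1\cdots s_d .
$$
If $\boldsymbol X$ has continuous margins and copula $C$, then $K_s$ is the Kendall function of $\operatorname{diag}(s)\boldsymbol X$. Knowing the multi-panel Kendall plot is therefore the same as knowing all the $K_s$. We write $\Pi$ for the independence copula, and a tilde marks the objects that belong to a second copula $\tilde C$.

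**Definition 2.1.** Let $\mathcal S\subset\mathbb S^d$. An *$\mathcal S$-twin* of $C$ is an absolutely continuous copula $\tilde C\ne C$ with $\tilde K_s=K_s$ for all $s\in\mathcal S$. We say that $C$ is *determined by its Kendall plots* if it has no $\mathbb S^d$-twin.

No functional of the selected Kendall functions can separate a copula from its twin. We decide whether twins exist for the following class.

**Definition 2.2.** A copula $C$ is *regular* if both conditions below hold.

- $\mathrm R_1$: All $T_s$ are real-analytic on $\mathbb I$, and the density $c=\partial_1\cdots\partial_dC$ is positive on $\mathbb I$.
- $\mathrm R_2$: For $i\ne j$, on the set $\{x\in\mathbb I:x_i,x_j\in[1/4,3/4]\}$, each derivative of each $T_s$ with respect to $(x_i,x_j)$ is bounded, and each such derivative of $c$ is integrable.

**Remark 2.1.** The density may be unbounded. For $d=2$, $\mathrm R_2$ follows from $\mathrm R_1$. In every dimension, nondegenerate Gaussian and Student copulas are regular, and so are Archimedean copulas with completely monotone generators. This is seen by differentiating their integral representations.

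## 3. The bivariate case

For $(u,v)\in(0,1)^2$, number the quadrant probabilities as
$$
T_1=C,\qquad T_2=u-C,\qquad T_3=v-C,\qquad T_4=1-u-v+C,
$$
so that $\varepsilon_1=\varepsilon_4=1$ and $\varepsilon_2=\varepsilon_3=-1$. Put $z=T_1+T_4$.

For real $\omega$, let $\sigma$ solve $\sigma''=\omega\sigma$ with $\sigma(0)=0$ and $\sigma'(0)=1$. Thus $\sigma(t)$ equals $\sinh(\theta t)/\theta$, $t$ or $\sin(\theta t)/\theta$ according as $\omega=\theta^2$, $0$ or $-\theta^2$. For $\omega\ge-\pi^2$ and $\kappa>0$, consider the equation
$$
\sigma(T_1)\,\sigma(T_4)=\kappa\,\sigma(T_2)\,\sigma(T_3).\tag{3.1}
$$

**Proposition 3.1.** (a) Equation (3.1) has a unique solution $C=C_{\omega,\kappa}(u,v)$ with all $T_j>0$. It is a regular copula with density
$$
c(u,v)=\kappa\,\frac{\sigma(u)\sigma(v)+\sigma(1-u)\sigma(1-v)+\kappa\{\sigma(u)\sigma(1-v)+\sigma(1-u)\sigma(v)\}}{\{\sigma(z)+\kappa\sigma(1-z)\}^3}.\tag{3.2}
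$$
(b) The family contains $\Pi=C_{0,1}$ and the following copulas.

| Copula | $\omega$ | $\kappa$ |
|---|---|---|
| Plackett with odds ratio $\kappa$ | $0$ | $\kappa$ |
| Frank with parameter $\theta$ | $\theta^2/4$ | $e^{\theta/2}$ |
| Cauchy (Student $t_1$) with parameter $\rho$ | $-\pi^2$ | $(1+\rho)/(1-\rho)$ |

Each member minimizes a linear functional of the four Kendall functions. For $0<t<1$, define
$$
\lambda_1(t)=\lambda_4(t)=\sigma(t)\{\sigma(1-t)+\sigma(t)/\kappa\},\qquad
\lambda_2(t)=\lambda_3(t)=\sigma(t)\{\sigma(1-t)+\kappa\sigma(t)\}.\tag{3.3}
$$

**Proposition 3.2.** Let $C=C_{\omega,\kappa}$. There are convex functions $f_j$ with $f_j''=1/\lambda_j$, and a constant $m_0>0$, such that every bivariate copula $\tilde C$ satisfies
$$
\sum_{j=1}^4\int f_j\,d\tilde K_j\ \ge\ \sum_{j=1}^4\int f_j\,dK_j+m_0\int(\tilde C-C)^2\,d\tilde C .\tag{3.4}
$$
The right-hand side is finite.

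This gives the sufficiency part of our first main result.

**Theorem 3.1.** A regular bivariate copula is determined by its Kendall plots if and only if it equals $C_{\omega,\kappa}$ for some $\omega\ge-\pi^2$ and $\kappa>0$.

## 4. Extension to higher dimensions

At independence, (3.4) has an elementary counterpart in every dimension.

**Proposition 4.1.** Every $d$-dimensional copula $\tilde C$ satisfies
$$
\sum_{s\in\mathbb S^d}\int t\ln t\,d\tilde K_s(t)\ \ge\ -\frac d2+2\int(\tilde C-\Pi)^2\,d\tilde C,
$$
with equality for $\tilde C=\Pi$.

The rest of the bivariate family has no such counterpart.

**Theorem 4.1.** For $d\ge3$, a regular copula is determined by its Kendall plots if and only if it equals $\Pi$.

Call a copula *exceptional* if it is $\Pi$ or one of the $C_{\omega,\kappa}$. The necessity parts of Theorems 3.1 and 4.1 are contained in the next result.

**Theorem 4.2.** Let $d\ge2$, let $C$ be regular, and let $\emptyset\neq\mathcal S\subset\mathbb S^d$. Suppose that $C$ is not exceptional, or that $\mathcal S\ne\mathbb S^d$. Then $C$ has $\mathcal S$-twins with positive, infinitely differentiable densities $\tilde c$, such that $\tilde c-c$ has compact support in $\mathbb I$ and arbitrarily small supremum norm.

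The construction can be obstructed only if there are positive functions $\gamma_s$ of one variable such that
$$
\gamma_s(T_s)\,\partial_jT_s=\gamma_{s'}(T_{s'})\,\partial_jT_{s'}
\quad\text{whenever $s,s'$ differ only in coordinate $i$, and $j\ne i$.}\tag{4.1}
$$
This system is what singles out the exceptional copulas.

**Proposition 4.2.** If $C$ is regular and (4.1) holds on some open box with positive analytic $\gamma_s$, then $C$ is exceptional.

## 5. Investigation of standard families

**Corollary 5.1.** (a) The bivariate Plackett, Frank and Cauchy copulas are determined by their Kendall plots.

(b) Apart from $\Pi$, no regular member of the following bivariate families is determined: Gaussian, Student $t_\nu$ with $\nu\ne1$, Clayton, Gumbel, Joe and Farlie–Gumbel–Morgenstern.

(c) For $d\ge3$, none of the copulas of Remark 2.1 other than $\Pi$ is determined.

**Remark 5.1.** The proof of Proposition 5.1(b) in Afendras et al. (2020) deduces independence from one Kendall plot that lies on the diagonal. By Theorem 4.2 with $C=\Pi$, that deduction fails even for $2^d-1$ diagonal plots and a smooth density. On the other hand, the same theorem justifies their use of all $2^d$ reflections, since no smaller collection characterizes independence.

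**Remark 5.2.** Ghoudi et al. (1998) conjectured that a bivariate copula with the Kendall function of an extreme-value copula is itself extreme-value; see Gudendorf and Segers (2010). Singular counterexamples are implicit in Nelsen et al. (2003). Theorem 4.2 gives smooth ones that match all four panels. Indeed, the twins it provides for a dependent Gumbel copula agree with that copula near the origin, so max-stability would force them to agree everywhere.

## 6. Concluding Remarks and Discussion

The results describe when a model can be confirmed from Kendall curves alone. For an exceptional copula, a single linear functional of the curves separates it from every absolutely continuous alternative. For any other regular copula, the curves miss some smooth alternatives entirely.

Two restrictions should be kept in mind. The positive results compare $C$ with absolutely continuous copulas only. Lemma A.1 fails without this assumption (Yanagimoto, 1970), and we make no claim about competitors with a singular component. Also, our twins are infinitely differentiable but not analytic, so the negative results do not concern identifiability within a parametric family.

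## Appendix A. Useful results

We write $\|\cdot\|_n$ for the $\mathcal C^n$ norm, and $T_*a$ for the density of the image of the measure $a(x)\,dx$ under $T$. The symbol $\lesssim$ denotes an inequality up to a constant factor. For a regular copula $s_i\partial_iT_s>0$, so $dT_s$ and $dT_r$ are linearly independent everywhere unless $r=\pm s$.

**Lemma A.1.** If $C$ and $\tilde C$ are absolutely continuous copulas and $\int(\tilde C-C)^2d\tilde C=0$, then $\tilde C=C$.

*Proof.* The set $Z=\{\tilde C=C\}$ contains almost all of $\{\tilde c>0\}$. Let $x$ be a density point of $Z$ and a Lebesgue point of $\tilde c-c$. For small $r$, some cube of side $r$ inside $x+[0,2r]^d$ has all its vertices in $Z$. The integral of $\tilde c-c$ over this cube is zero, so $\tilde c(x)=c(x)$. Thus $\tilde c=c$ almost everywhere on $\{\tilde c>0\}$. Both densities integrate to one, so they agree almost everywhere. ∎

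**Lemma A.2.** Let $C$ be regular. Let $a$ be supported in a fixed compact set $X\subset\mathbb I$, and let $T,T'\in\mathcal C^{n+1}$ be $\mathcal C^1$-close to $T_s,T_r$. Norms are taken on a compact neighbourhood of $X$, and constants may depend on bounds for $\|T\|_{n+1}$ and $\|T'\|_{n+1}$.

(a) $\|T_*a\|_n\lesssim\|a\|_n$, and $T_*a\in\mathcal C^n$ depends continuously on $(a,T)\in\mathcal C^n\times\mathcal C^{n+1}$.

(b) If $dT_s$ and $dT_r$ are independent on $X$, then $\|T_*\{a\,\psi(T')\}\|_n\lesssim\|a\|_n\|\psi\|_0$.

(c) If $\|T\|_{n+2}$ and $\|a\|_{n+1}$ are bounded, and $G$ is supported in $X$ and small in $\mathcal C^{n+1}$, then $\|(T+G)_*a-T_*a\|_n\lesssim\|G\|_{n+1}$.

*Proof.* For (a), use $T$ as a coordinate in place of $x_1$ and integrate out the other coordinates.

For (b), use $(T,T')$ as two local coordinates, with a partition of unity. The function in question equals $\int k(t,t')\psi(t')\,dt'$, where $k=(T,T')_*a$ satisfies $\|k\|_n\lesssim\|a\|_n$.

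For (c), write $T+G=T\circ\Psi$, where the diffeomorphism $\Psi$ moves only $x_1$ and $\|\Psi^{\pm1}-\mathrm{id}\|_{n+1}\lesssim\|G\|_{n+1}$. Then $\|\Psi_*a-a\|_n\lesssim\|G\|_{n+1}$, and (a) applies. ∎

We also use the following properties of the analytic wave front set $WF_A$ (Hörmander, 1990, Sections 8.4–8.6).

**Theorem A.1.** (a) A distribution $u$ is analytic near $x$ if and only if $WF_A(u)$ has no covector over $x$.

(b) If $T$ is analytic with $dT\neq0$, and $f$ is a distribution of one variable, then $WF_A(f\circ T)$ contains only multiples of $dT$.

(c) If $P$ is a differential operator with analytic coefficients, then $WF_A(Pu)\subset WF_A(u)\subset WF_A(Pu)\cup\operatorname{Char}P$, where $\operatorname{Char}P$ is the zero set of the principal symbol.

## Appendix B. Perturbation of the Kendall functions

Fix a regular copula $C$ and a nonempty $\mathcal S\subset\mathbb S^d$. Put $\boldsymbol\partial=\partial_1\cdots\partial_d$ and $m=d+7$.

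A twin will be built from two perturbations. The first is oscillatory and moves the Kendall functions in finitely many prescribed directions (Lemma B.2). The second corrects errors in a subspace of finite codimension (Lemma B.3). Lemma B.4 shows that together they correct every error.

### B.1. Intervals for the errors

Let $B=(1/4,3/4)^d$. For $i\ne j$, put
$$
D_s^{ij}=\{x\in\mathbb I:\ x_i,x_j\in(1/4,3/4),\ \ s_l(x_l-1/2)>-1/4\text{ for }l\ne i,j\}.
$$
This convex open set contains $B$ and does not depend on $s_i$ or $s_j$. Since $c$ is positive and continuous, there is $\delta>0$ such that
$$
\delta\le T_s\le3/4,\qquad \delta\le|\partial_iT_s|,\,|\partial_jT_s|\le1\qquad\text{on }D_s^{ij}.\tag{B.1}
$$

**Lemma B.1.** There are compact intervals $J_s\subset(0,1)$, whose interiors $J_s^\circ$ contain $[\delta,3/4]$, with the following property. For each $s$ and $t\in J_s$, some $x\in\mathbb I$ satisfies $T_s(x)=t$ and
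$$
T_r(x)\in J_r^\circ,\qquad dT_r(x)\wedge dT_s(x)\ne0\qquad\text{for all }r\ne s.\tag{B.2}
$$

*Proof.* We first show that $dT_s\wedge dT_{-s}\neq0$ on a dense subset of each level set of $T_s$. By reflection, take $s=(+,\dots,+)$. The set $\{C=t\}$ is an analytic graph $x_1=x_1(y)$ over the connected set $\{y:C(1,y)>t\}$. If the wedge product vanished on an open piece of this graph, $T_{-s}$ would be a positive constant on all of it. But $T_{-s}\le1-x_1$, and $x_1(y)\to1$ as $y$ decreases to an interior point with $C(1,y)=t$. This proves the claim. It therefore suffices to arrange the first condition in (B.2).

Take $O=\{x\in\mathbb I:\prod_i x_i(1-x_i)>\delta'\}$, with $\delta'$ so small that every $T_s(O)$ contains $[\delta,3/4]$. Start with $J_s=T_s(\bar O)$. Points of $O$ serve all interior levels.

An endpoint of $J_s$ is attained at a point of the smooth boundary of $O$ where $dT_s$ is normal to the boundary. By the sign patterns of the gradients, a second function can be extremal there only in one way: a maximum of some $T_s$ coincides with a minimum of $T_{-s}$.

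If this happens at $x^0$, choose $x^1$ close to $x^0$ with $\operatorname{sign}(x^1-x^0)=s$ and $dT_s\wedge dT_{-s}\neq0$ at $x^1$. Extend $J_s$ up to $T_s(x^1)$, and extend $J_{-s}$ down to $T_{-s}(x^1)$. Along the segment from $x^0$ to $x^1$, $T_s$ increases, $T_{-s}$ decreases, and every other $T_r$ stays in $J_r^\circ$. The segment thus serves the two old endpoints and all new interior levels. Points near $x^1$ serve the two new endpoints, because $(T_s,T_{-s})$ is an open map there. Enlarging intervals does not affect points chosen earlier. ∎

Let $\Omega=\{x\in\mathbb I:T_r(x)\in J_r^\circ\text{ for all }r\}$, which contains $B$. Define the Banach spaces
$$
E^\ell=\{(e_s)_{s\in\mathcal S}:\ e_s\in\mathcal C^\ell(\mathbb R),\ \operatorname{supp}e_s\subset J_s\}.
$$
A vector indexed by $\mathbb S^d$ is regarded as an element of $E^\ell$ by dropping the components outside $\mathcal S$.

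For any copula, $\int t\,dK_s=\mathbb P\{\operatorname{sign}(\boldsymbol U-\boldsymbol U')=s\}$, where $\boldsymbol U'$ is an independent copy of $\boldsymbol U$. Hence the differences $e_s=d\tilde K_s-dK_s$ always satisfy
$$
\int e_s=0,\qquad\int t\,e_s=\int t\,e_{-s},\qquad\sum_{s\in\mathbb S^d}\int t\,e_s=0.\tag{B.3}
$$
Let $E_*$ consist of the elements of $E^0$ that can be completed to a vector of signed measures satisfying (B.3).

### B.2. Oscillatory perturbations

We use two kinds of *elementary perturbation* $h$ of the density. Both preserve the univariate margins. Let $H_s$ denote the resulting change in $T_s$.

1. $h=\boldsymbol\partial G$ with $G\in\mathcal C_c^\infty(\Omega)$. Here $H_s=\varepsilon_sG$.
2. $h=\partial_i\partial_j\Gamma$ with $i\ne j$ and $\Gamma\in\mathcal C_c^\infty(B)$. Write $x=(x_i,x_j,y)$ and $s=(s_i,s_j,r)$. Here $H_s=s_is_j\Gamma_r$, where
$$\Gamma_r(x)=\int_{\operatorname{sign}(y-y')=r}\Gamma(x_i,x_j,y')\,dy'$$
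is supported in $D^{ij}_s$. For $d=2$ there is no variable $y$, and $\Gamma_r=\Gamma$.

For a small sum $h$ of elementary perturbations, the change in the Kendall laws is
$$e(h)_s=(T_s+H_s)_*(c+h)-(T_s)_*c.$$
Its linear and quadratic parts are
$$
(Lh)_s=(T_s)_*h-\partial_t(T_s)_*(H_sc),\qquad
Q(h)_s=-\partial_t(T_s)_*(H_sh)+\tfrac12\partial_t^2(T_s)_*(H_s^2c).
$$
A *generator* is either a vector $Lh$ with $h$ elementary, or a vector of the form
$$
v_s=s_is_j\,\partial_t(T_s)_*(a^2\psi\psi_r),\qquad \psi_r(y)=\int_{\operatorname{sign}(y-y')=r}\psi(y')\,dy'.\tag{B.4}
$$
Here $a(x_i,x_j)\psi(y)$ is a nonzero element of $\mathcal C_c^\infty(B)$, and $\psi=\psi_r=1$ when $d=2$.

**Lemma B.2.** Let $v^1,\dots,v^n$ be generators, at least one of the form (B.4). There are positive numbers $\eta_N\to0$ and sums $h=h_{N,\mu}$ of elementary perturbations, indexed by $\mu\in[-1,1]^n$ and supported in a fixed compact set, with the following properties. For large $N$, $e(h)$ belongs to every $E^\ell$, and $h\in\mathcal C^m$ and $e(h)\in E^0$ depend continuously on $\mu$. As $N\to\infty$, uniformly in $\mu$,
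$$
\|h\|_m\to0,\qquad\|h\|_{L^2}/\eta_N\to\infty,\qquad\Big\|\eta_N^{-1}e(h)-\sum_\nu\mu_\nu v^\nu\Big\|_1\to0 .
$$

*Proof.* *Step 1: oscillatory integrals.* Put $\Lambda=4/\delta$. Let $A$ be supported in $D_s^{ij}$, with compact support in $(x_i,x_j)$ and with integrable $(x_i,x_j)$-derivatives of all orders. If $|\zeta_j|\ge\Lambda|\zeta_i|$, then for every $k$
$$
\Big|\int A\,e^{\mathrm i(\zeta\cdot x+\tau T_s)}dx\Big|\lesssim(1+|\zeta_j|+|\tau|)^{-k}.\tag{B.5}
$$
To see this, use (B.1). When $|\tau|\le|\zeta_j|/2$, the $x_j$-derivative of the phase has modulus at least $|\zeta_j|/2$. Otherwise the $x_i$-derivative has modulus at least $\delta|\tau|/2$. Integrating by parts $k$ times in the corresponding variable, and using $\mathrm R_2$, gives (B.5).

By Fourier inversion, $(T_s)_*A$ is smooth. If in addition $\zeta_j\neq0$, then $(T_s)_*(Ae^{\mathrm iN\zeta\cdot x})$ decays faster than any power of $N$ in every $\mathcal C^\ell$. For $\zeta=0$, (B.5) also holds for smooth $A$ with compact support in $\mathbb I$.

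*Step 2: expansion.* Let $h$ be a sum of a fixed number of elementary perturbations with supports in fixed compact sets. Suppose that the sum $\epsilon$ of their $\mathcal C^m$ norms is small. Nothing changes outside the supports of $h$ and $H_s$, so $e(h)_s$ is supported in $J_s$.

Expand $\int e^{\mathrm i\tau(T_s+\alpha H_s)}(c+\alpha h)\,dx$ in $\alpha\in[0,1]$. The first two Taylor terms are the Fourier transforms of $(Lh)_s$ and $Q(h)_s$. The third derivative is
$$
\int e^{\mathrm i\tau(T_s+\alpha H_s)}\{3(\mathrm i\tau H_s)^2h+(\mathrm i\tau H_s)^3(c+\alpha h)\}\,dx .
$$
Split one factor $H_s$ into its elementary summands, and integrate by parts six times as in Step 1. The result is $O\{\epsilon^3(1+|\tau|)^{-3}\}$. Therefore
$$
\|e(h)-Lh-Q(h)\|_1\lesssim\epsilon^3.\tag{B.6}
$$
The same argument, applied to the first derivative with any number of integrations by parts, shows that $e(h)$ is smooth. It also shows that $e(h)$ depends continuously on the coefficients of the summands of $h$.

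*Step 3: choice of $h$.* To each generator $v^\nu$ of the form (B.4), attach two elementary perturbations
$$
w_\nu^\pm=\partial_i\partial_j\Big\{\frac{\sqrt2\,a\psi\cos(N\xi\cdot x)}{N|\xi_i\xi_j|^{1/2}}\Big\},\qquad\xi=n_\nu^\pm(\mathbf e_i\pm4\Lambda\mathbf e_j),
$$
where $\mathbf e_i$ is the $i$th unit vector. Fix the positive numbers $n_\nu^\pm$ so that any two of them differ by a factor of at least $4\Lambda$. Then each frequency $\xi$ satisfies the condition for (B.5). So do the sum and the difference of two distinct frequencies, for the pair $(i,j)$ of the larger one.

Consequently $Lw_\nu^\pm$, the cross terms in $Q$ between different $w$'s, and the oscillating parts of $Q(w_\nu^\pm)$ all decay faster than any power of $N$. For $h=w_\nu^\pm$, the non-oscillating part of $H_sh$ is $\mp s_is_ja^2\psi\psi_r+O(N^{-2})$, and that of $H_s^2$ is $O(N^{-2})$. Hence $Q(w_\nu^\pm)\to\pm v^\nu$ in $\mathcal C^1$.

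Write the remaining generators as $v^\nu=Lh_\nu$. Set $\eta=\eta_N=N^{-6m-7}$ and
$$
h=\eta\sum\mu_\nu h_\nu+\sqrt\eta\,\sum\big(\sqrt{2+\mu_\nu}\;w_\nu^++\sqrt2\,w_\nu^-\big),
$$
where each sum runs over the corresponding kind of generator. Then $\epsilon=O(\sqrt\eta\,N^{m+1})$, so the remainder (B.6) is $o(\eta)$. So are the terms of $Q(h)$ that involve an $h_\nu$. This gives $e(h)=\eta\sum_\nu\mu_\nu v^\nu+o(\eta)$. Finally, the frequencies are distinct, so $\|h\|_{L^2}$ has exact order $N\sqrt\eta$. ∎

### B.3. The correction

By Lemma B.1 and compactness, there are nonnegative $\chi_s\in\mathcal C_c^\infty(\mathbb I)$ such that (B.2) holds on $\operatorname{supp}\chi_s$, and $\chi_s$ is positive somewhere on $\{T_s=t\}$ for each $t\in J_s$.

Let $h$ be a sum of elementary perturbations, supported in a fixed compact set and small in $\mathcal C^m$. Put $T_s^h=T_s+H_s$. For small $\varphi\in E^d$, define $G$ implicitly by
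$$
G=\sum_{r\in\mathcal S}\chi_r\,\varphi_r(\tilde T_r),\qquad\tilde T_r=T_r^h+\varepsilon_rG.\tag{B.7}
$$
At each $x$ the right-hand side is a contraction in $G$, so the solution is unique. By the implicit function theorem, $G$ is as smooth as $\varphi$. The function
$$\tilde c=c+h+\boldsymbol\partial G$$
is a positive copula density, and its orthant probabilities are the $\tilde T_s$. The use of $\tilde T_r$ rather than $T_r$ in (B.7) prevents a loss of derivatives. Define
$$
\mathcal N_h(\varphi)_s=(\tilde T_s)_*\tilde c-(T_s^h)_*(c+h),\qquad
(\mathcal L\varphi)_s=(T_s)_*\boldsymbol\partial G_0-\varepsilon_s\partial_t(T_s)_*(G_0c),
$$
where $G_0=\sum_{r\in\mathcal S}\chi_r\varphi_r(T_r)$.

**Lemma B.3.** (a) $\mathcal N_h(\varphi)$ belongs to $E^0$ and depends continuously on $(h,\varphi)\in\mathcal C^m\times E^d$. If $\varphi\in E^{d+\ell}$, then
$$\mathcal N_h(\varphi)_s=b_s\varphi_s^{(d)}+R_s,$$
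where $b_s,R_s\in\mathcal C^{\ell+1}$ and $b_s$ has no zero on $J_s$.

(b) There are smooth functions $b_s^0$, without zeros on $J_s$, such that $\|(\mathcal L\varphi)_s-b_s^0\varphi_s^{(d)}\|_{\ell+1}\lesssim\|\varphi\|_{d+\ell}$. The operator $\mathcal L:E^d\to E^0$ is Fredholm.

(c) $\|\mathcal N_h(\varphi)-\mathcal L\varphi\|_1=o(\|\varphi\|_{d+1})$ as $\|\varphi\|_{d+1}+\|h\|_m\to0$.

*Proof.* (a) We first show that $G(x)\ne0$ implies $T_s^h(x),\tilde T_s(x)\in J_s$. If $x\in\operatorname{supp}\chi_r$ for some $r\ne s$, this follows from (B.2) and smallness. Otherwise (B.7) reads $G=\chi_s\varphi_s(T_s^h+\varepsilon_sG)$. Then $\tilde T_s(x)\in J_s$, and $T_s^h(x)\notin J_s$ would make $G(x)=0$ the unique solution. It follows that $\mathcal N_h(\varphi)_s$ is supported in $J_s$.

Apply $\boldsymbol\partial$ to (B.7) and collect the terms containing $\boldsymbol\partial G$. We obtain
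$$
\boldsymbol\partial G=\sum_ra_r\,\varphi_r^{(d)}(\tilde T_r)+a_0,\qquad
a_r=\frac{\chi_r\prod_i\partial_i\tilde T_r}{1-\sum_{r'}\varepsilon_{r'}\chi_{r'}\varphi_{r'}'(\tilde T_{r'})}.
$$
The remainder $a_0$ involves derivatives of $\varphi$ and $G$ of order at most $d-1$, and each of its terms has a factor $\varphi_r^{(k)}(\tilde T_r)$. Since $d\ge2$, we have $a_r,a_0\in\mathcal C^{\ell+1}$ and $\tilde T_r\in\mathcal C^{\ell+2}$.

Let $\vartheta\in\mathcal C_c^\infty(\mathbb I)$ equal one near the supports of all the $\chi_r$. The stated formula holds with $b_s=(\tilde T_s)_*a_s$ and
$$
R_s=\sum_{r\ne s}(\tilde T_s)_*\{a_r\varphi_r^{(d)}(\tilde T_r)\}+(\tilde T_s)_*a_0+\{(\tilde T_s)_*-(T_s^h)_*\}\{\vartheta(c+h)\}.
$$
Lemma A.2(a,b) and (B.2) give the regularity and the continuity. The function $b_s$ is close to
$$b_s^0=(T_s)_*\Big(\chi_s\prod_i\partial_iT_s\Big),$$
which has no zero on $J_s$.

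(b) The same calculation applies to $G_0$. The additional term $\partial_t(T_s)_*(G_0c)$ belongs to $\mathcal C^{\ell+1}$, because $G_0\in\mathcal C^{\ell+2}$. The map $\varphi\mapsto(b_s^0\varphi_s^{(d)})_s$ is injective on $E^d$, and its range is defined by $d$ moment conditions for each $s$. It differs from $\mathcal L$ by a compact operator, by the Arzelà–Ascoli theorem.

(c) We have $\|G\|_{d+1}\lesssim\|\varphi\|_{d+1}$. Lemma A.2 then gives $\|b_s-b_s^0\|_1\to0$ and $\|R_s\|_2\lesssim\|\varphi\|_{d+1}$. Hence the quotient
$$\{\mathcal N_h(\varphi)-\mathcal L\varphi\}/\|\varphi\|_{d+1}$$
is the sum of a term tending to zero in $\mathcal C^1$ and a term bounded in $\mathcal C^2$. By the Arzelà–Ascoli theorem, it suffices to show that the quotient tends to zero as a distribution. For a fixed smooth $f$,
$$
\begin{aligned}
\int f\,\mathcal N_h(\varphi)_s&=\int\{f(\tilde T_s)-f(T_s^h)\}(c+h)+\int f(\tilde T_s)\,\boldsymbol\partial G\\
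&=\int G\,\big[\varepsilon_sc\,f'(T_s)+(-1)^d\boldsymbol\partial\{f(T_s)\}\big]+o(\|\varphi\|_{d+1}).
\end{aligned}
$$
The last integral, with $G_0$ in place of $G$, equals $\int f\,(\mathcal L\varphi)_s$. Since $\|G-G_0\|_0=o(\|\varphi\|_1)$, the claim follows. ∎

### B.4. The attainable errors

**Lemma B.4.** Let $Y$ be the linear span of $\mathcal LE^d$ and all generators. Under the hypothesis of Theorem 4.2, $Y\supset E_*$.

*Proof.* The space $Y$ is closed, because it contains the range of a Fredholm operator. By the Hahn–Banach theorem, it suffices to show that every continuous functional $f$ vanishing on $Y$ also vanishes on $E_*$. Such a functional consists of measures $f_s$ on $J_s^\circ$. Put $f_s=0$ for $s\notin\mathcal S$.

*Step 1: each $f_s$ is analytic.* Let $u_s=f_s\circ T_s$. Since $f$ annihilates $L\boldsymbol\partial G$ for all $G\in\mathcal C_c^\infty(\Omega)$,
$$
\sum_sP_su_s=0\ \text{ on }\Omega,\qquad P_s=(-1)^d\boldsymbol\partial+\varepsilon_s\frac{c}{\partial_1T_s}\,\partial_1 .
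$$
Given $t\in J_s^\circ$, take $x$ from Lemma B.1. By (B.2) and Theorem A.1, no multiple of $dT_s(x)$ lies in $WF_A(P_ru_r)$ for $r\ne s$. The same is then true of $WF_A(P_su_s)$. These covectors are not characteristic for $P_s$, since $\prod_i\partial_iT_s\ne0$. Thus $u_s$ is analytic near $x$, and $f_s$ is analytic near $t$.

*Step 2: use of the generators (B.4).* Put $g_s=f_s'$. For a pair $i\ne j$, and for $A\subset\{1,\dots,d\}$, define
$$
W_r=\sum_{s_i,s_j}s_is_j\,g_s(T_s)\quad\text{with }s=(s_i,s_j,r),\qquad\qquad
\hat g_A=\sum_s\Big(\prod_{l\in A}s_l\Big)g_s(T_s).
$$
Since $f$ annihilates (B.4) for every $a$, we have $\sum_r\int W_r\psi\psi_r\,dy=0$ for each $(x_i,x_j)\in(1/4,3/4)^2$.

For $d=2$ this says that $W_r=0$ on $B$. For $d\ge3$ it says that the quadratic form with kernel $W_{\operatorname{sign}(y-y')}(x_i,x_j,y)$ vanishes. The kernel is therefore antisymmetric on $B$:
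$$
W_r(x_i,x_j,y)+W_{-r}(x_i,x_j,y')=0\qquad\text{whenever }\operatorname{sign}(y-y')=r.
$$
Thus $W_r$ does not depend on $y$, and $W_{-r}=-W_r$.

If $A\supset\{i,j\}$, then $\hat g_A=\sum_r\big(\prod_{l\in A\setminus\{i,j\}}r_l\big)W_r$. It follows that
$$
\hat g_A=0\ \text{ on }B\qquad\text{for even }|A|\ge2.\tag{B.8}
$$
For odd $|A|\ge3$, $\hat g_A$ depends only on $(x_i,x_j)$ for every pair in $A$, so it is constant on $B$.

Subtract from each $f_s$ a linear function $k_st$, with $k_{-s}=-k_s$ chosen to cancel these constants. This does not change $f_s''$. The modified $f$ still annihilates every $Lh$, because $Lh$ satisfies (B.3). Now $\hat g_A=0$ on $B$ for all $|A|\ge2$. In particular $W_r=0$ on $B$, and hence on $D_s^{ij}$ by analyticity.

*Step 3: derivation of (4.1).* Put $F=\sum_sf_s(T_s)$. For $h=\partial_i\partial_j\Gamma$,
$$
0=\langle f,Lh\rangle=\int Fh+\sum_r\int W_r\Gamma_r\,c=\int Fh .
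$$
So $\partial_i\partial_jF=0$ on $B$. On $B$ we also have
$$
g_s(T_s)=2^{-d}\Big(\hat g_\emptyset+\sum_is_i\hat g_{\{i\}}\Big),\qquad\sum_sT_s=1,\qquad\sum_ss_iT_s=2x_i-1 .
$$
Therefore $\partial_iF=2^{1-d}\hat g_{\{i\}}$, and $\hat g_{\{i\}}$ depends only on $x_i$. If $s$ and $s'$ differ only in coordinate $i$, then $g_s(T_s)-g_{s'}(T_{s'})=\pm2^{1-d}\hat g_{\{i\}}$. Differentiating in $x_j$ gives (4.1) on $B$, with $\gamma_s=f_s''$.

*Step 4: conclusion.* The two partial derivatives in (4.1) have the same sign. So, at each point of $B$, the numbers $\gamma_s(T_s)$ are all positive, all negative or all zero. If they are nonzero somewhere, then $\mathcal S=\mathbb S^d$, and $C$ is exceptional by Proposition 4.2. The hypothesis excludes this.

Hence, by analyticity, each original $f_s$ is affine on $J_s^\circ$. By (B.8), the sum of the slopes of $f_s$ and $f_{-s}$ does not depend on $s$. Then (B.3) shows that $f$ vanishes on $E_*$. ∎

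## Appendix C. Proofs of the main results

For $d=2$, put $p=\partial_uC$ and $q=\partial_vC$. Then
$$
dT_1=(p,q),\quad dT_2=(1-p,-q),\quad dT_3=(-p,1-q),\quad dT_4=(p-1,q-1).
$$
With $\lambda_j=1/\gamma_j$, system (4.1) becomes
$$
\frac{\lambda_1(T_1)}{\lambda_2(T_2)}=\frac{\lambda_3(T_3)}{\lambda_4(T_4)}=\frac p{1-p},\qquad
\frac{\lambda_1(T_1)}{\lambda_3(T_3)}=\frac{\lambda_2(T_2)}{\lambda_4(T_4)}=\frac q{1-q}.\tag{C.1}
$$
It implies
$$
\sum_j\varepsilon_j\,dT_j/\lambda_j(T_j)=0.\tag{C.2}
$$
We write $\sigma_j=\sigma(T_j)$ and $X=\sigma'/\sigma$. We shall use the identities
$$
\sigma'^2-\omega\sigma^2=1,\qquad X(x)+X(y)=\frac{\sigma(x+y)}{\sigma(x)\sigma(y)},\qquad2\omega\sigma(x)\sigma(y)=\sigma'(x+y)-\sigma'(x-y).\tag{C.3}
$$

**Proof of Proposition 3.1.** (a) As a function of the unknown $C$, the quantity $\sum_j\varepsilon_j\ln\sigma_j$ has derivative $\sum_jX(T_j)$. This is positive by (C.3). The quantity runs from $-\infty$ to $\infty$ between the Fréchet bounds. So the solution exists, is unique and analytic, and has the boundary values of a copula.

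Let $\omega\ne0$, and put
$$\Phi(z)=\sigma(z)+\kappa\sigma(1-z),\qquad A_1=\sigma'(u+v-1),\qquad A_2=\kappa\sigma'(u-v).$$
By (C.3), equation (3.1) is equivalent to
$$
\Phi'(z)=A_1-A_2.\tag{C.4}
$$
Differentiation gives
$$
\Phi z_u=\sigma(u+v-1)-\kappa\sigma(u-v),\qquad\Phi z_v=\sigma(u+v-1)+\kappa\sigma(u-v),\qquad\Phi z_{uv}+\Phi'z_uz_v=A_1+A_2 .
$$
Moreover,
$$
z_{uv}=2c,\qquad\omega\Phi^2z_uz_v=A_1^2-A_2^2-1+\kappa^2,\qquad\Phi'^2-\omega\Phi^2=1-2\kappa\sigma'(1)+\kappa^2.
$$
Substitution yields
$$
\omega\Phi^3c=\kappa\{\sigma'(1)-\kappa\}A_1+\{\kappa\sigma'(1)-1\}A_2 ,
$$
which is (3.2) by (C.3). The case $\omega=0$ follows because the solution depends analytically on $\omega$. In particular $c>0$.

(b) For $\omega=0$, (3.1) is the definition of the Plackett copula. For $\omega=\theta^2/4$ and $\kappa=e^{\theta/2}$, we have $\Phi'(z)=(1-e^\theta)e^{-\theta z/2}/2$. Then (C.4) becomes Frank's formula
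$$e^{-\theta C}=1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}.$$
For $\omega=-\pi^2$, (C.4) reads
$$
\cos\pi z=-\cos\pi u\cos\pi v-\rho\sin\pi u\sin\pi v,\qquad\rho=(\kappa-1)/(\kappa+1).
$$
A Cauchy pair has the form $(Z_1,Z_2)/Z_0$, where the $Z_k$ are standard normal, $Z_1$ and $Z_2$ have correlation $\rho$, and $Z_0$ is independent of them. For this pair, $z$ is the probability that $Z_1\sin\pi u+Z_0\cos\pi u$ and $Z_2\sin\pi v+Z_0\cos\pi v$ have the same sign. Two centred normal variables with correlation $\varrho$ have the same sign with probability $1-\pi^{-1}\arccos\varrho$. This gives the last display. ∎

**Proof of Proposition 3.2.** The addition formulas give Ptolemy's identity
$$\sigma(x+y)\sigma(x+w)=\sigma(x)\sigma(x+y+w)+\sigma(y)\sigma(w).$$
Combined with (3.1) and (3.3), it yields
$$
\begin{aligned}
\lambda_1(T_1)&=\frac{\sigma_1}{\sigma_4}\sigma(1-u)\sigma(1-v),&\qquad\lambda_2(T_2)&=\frac{\sigma_2}{\sigma_3}\sigma(1-u)\sigma(v),\\
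\lambda_3(T_3)&=\frac{\sigma_3}{\sigma_2}\sigma(u)\sigma(1-v),&\qquad\lambda_4(T_4)&=\frac{\sigma_4}{\sigma_1}\sigma(u)\sigma(v).
\end{aligned}
$$
Logarithmic differentiation of (3.1) gives
$$
\frac p{1-p}=\frac{X(T_2)+X(T_4)}{X(T_1)+X(T_3)}=\frac{\sigma_1\sigma_3\,\sigma(1-v)}{\sigma_2\sigma_4\,\sigma(v)} .
$$
This proves the first half of (C.1), and the second half follows by symmetry.

By (C.2), we can choose $f_j$ with $f_j''=1/\lambda_j$ and $\sum_j\varepsilon_jf_j'(T_j)\equiv0$. Extend each $f_j$ to $[0,1]$ by its limits, which lie in $(-\infty,\infty]$. Consider
$$
F(u,v,w)=f_1(w)+f_2(u-w)+f_3(v-w)+f_4(1-u-v+w).
$$
We have $F_w=0$ at $w=C(u,v)$. Also $F_{ww}\ge2m_0$ for some $m_0>0$, because the $\lambda_j$ are bounded. Hence
$$
F(u,v,w)\ge M(u,v)+m_0\{w-C(u,v)\}^2,\qquad M(u,v)=F\{u,v,C(u,v)\}.\tag{C.5}
$$
Now $M_u=f_2'(T_2)-f_4'(T_4)$, so $M_{uv}=-q/\lambda_2(T_2)+(1-q)/\lambda_4(T_4)=0$. Thus $M=M_1(u)+M_2(v)$.

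Both $M_1$ and $M_2$ are integrable. For $\omega>-\pi^2$, the only zero of $\lambda_j$ on $[0,1]$ is a simple zero at $0$, so the $f_j$ are bounded. For $\omega=-\pi^2$, we may take
$$f_1=f_4=-\frac{\kappa}{1+\kappa}\ln\sigma,\qquad f_2=f_3=-\frac1{1+\kappa}\ln\sigma.$$
Ptolemy's identity then gives $\sigma(u)\sigma(v)=(1+\kappa)\sigma_2\sigma_3$, so $M=\text{const}-\ln\sigma(u)-\ln\sigma(v)$.

The integral of $M$ therefore has the same finite value under every copula, namely $\sum_j\int f_j\,dK_j$. Put $w=\tilde C(u,v)$ in (C.5) and integrate with respect to $\tilde C$. ∎

**Proof of Proposition 4.1.** The Kullback–Leibler divergence of the table $(\tilde T_s(x))_s$ from the product of its margins is
$$
\sum_s\tilde T_s(x)\ln\tilde T_s(x)-\sum_i\{x_i\ln x_i+(1-x_i)\ln(1-x_i)\}.
$$
By Pinsker's inequality it is at least $2\{\tilde C(x)-\Pi(x)\}^2$, and it vanishes for $\tilde C=\Pi$. Integrate with respect to $\tilde C$. Each term in braces has mean $-1/2$. ∎

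**Proof of Proposition 4.2 for $d\ge3$.** Write $s=(\pm,r)$ and $T_r=T_{+r}+T_{-r}$, which does not depend on $x_1$. By (4.1),
$$
\partial_jT_{+r}=\varrho_r\,\partial_jT_r\quad\text{for all }j\ge2,\qquad\varrho_r=\frac{\gamma_{-r}(T_{-r})}{\gamma_{+r}(T_{+r})+\gamma_{-r}(T_{-r})}.
$$
Reversing $r_j$ multiplies both derivatives by $-1$. So $\varrho_r=\varrho$ does not depend on $r$.

Equality of mixed derivatives gives $\partial_k\varrho\,\partial_jT_r=\partial_j\varrho\,\partial_kT_r$ for distinct $j,k\ge2$. The ratio $\partial_jT_r/\partial_kT_r$ takes both signs as $r$ varies, so $\partial_j\varrho=\partial_k\varrho=0$. Hence $c=\varrho'(x_1)\,\partial_2\cdots\partial_dT_{(+,\dots,+)}$ on the box, and $\partial_1\partial_j\ln c=0$ there for $j\ge2$.

The same holds for every pair of coordinates, and it holds on all of $\mathbb I$ by analyticity. Thus $c$ is a product of functions of one variable, and $C=\Pi$. ∎

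**Proof of Proposition 4.2 for $d=2$.** By the first paragraph of the proof of Lemma B.1, we may shrink the box so that $(T_1,T_4)$ and $(T_2,T_3)$ are both coordinate systems on it.

*Step 1: a relation for the derivatives.* By (C.1), there is a positive function $W$ such that
$$(\lambda_j(T_j))_{j=1}^4=W\cdot\big(pq,\ (1-p)q,\ p(1-q),\ (1-p)(1-q)\big).$$
Differentiate the logarithm of the first half of (C.1) in $v$, and that of the second half in $u$. With $\lambda_j'$ evaluated at $T_j$, this gives
$$
(1-p)\lambda_1'+p\lambda_2'=(1-p)\lambda_3'+p\lambda_4'=(1-q)\lambda_1'+q\lambda_3'=cW .
$$
Put $a=cW$. These equations say that there is a function $b$ such that
$$
\lambda_j'(T_j)=a+\varepsilon_jb\,\lambda_j(T_j),\qquad j=1,\dots,4.\tag{C.6}
$$
Differentiating (C.6) gives $\{da+\varepsilon_j\lambda_j(T_j)\,db\}\wedge dT_j=0$. Sum over $j$, using $\sum_jdT_j=0$ and $\sum_j\varepsilon_j\lambda_j(T_j)\,dT_j=W\,dz$. We find $db\wedge dz=0$. Locally, therefore, $b=2\Phi'(z)/\Phi(z)$ for some positive analytic function $\Phi$.

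*Step 2: an ordinary differential equation.* In the coordinates $(x,y)=(T_1,T_4)$, (C.6) says that $\partial_x+\partial_y$ annihilates $\{\lambda_1(x)-\lambda_4(y)\}/\Phi(x+y)$. So, locally,
$$
\lambda_1(x)-\lambda_4(y)=\Phi(x+y)\Psi(x-y).
$$
Applying $\partial_x\partial_y$ gives $\Phi''\Psi=\Phi\Psi''$. If $\Psi\equiv0$, then $\lambda_1$ and $\lambda_4$ are constant. Otherwise $\Phi''=\omega\Phi$ and $\Psi''=\omega\Psi$ for some real $\omega$, and $\lambda_1,\lambda_4$ solve
$$
\lambda'''=4\omega\lambda'.\tag{C.7}
$$
The same argument applies to $\lambda_2$ and $\lambda_3$, with $\Phi(1-x-y)$ in place of $\Phi(x+y)$. In every case each $\lambda_j$ extends to an entire function. So (C.1), with denominators cleared, holds on the whole open square.

*Step 3: boundary values.* A zero of $\lambda_1$ in $(0,1)$ would make $\lambda_2(T_2)$ vanish along a level curve of $T_1$. Then $\lambda_2$ would vanish identically, which is false. By symmetry, all $\lambda_j$ are positive on $(0,1)$.

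Let $g_j$ be a primitive of $1/\lambda_j$. By (C.1), $g_1(T_1)-g_2(T_2)$ does not depend on $u$, and it is strictly increasing in $v$. As $u\to0$, both $T_1$ and $T_2$ tend to zero. If one of $g_1(0+)$ and $g_2(0+)$ were finite, both would be, and the difference would not depend on $v$. Thus $\lambda_1(0)=\lambda_2(0)=0$. Letting $u\to1$ gives $\lambda_3(0)=\lambda_4(0)=0$ in the same way.

In particular no $\lambda_j$ is constant. So all four solve (C.7) with the same $\omega$, and $\Phi$ is entire. It follows that
$$\lambda_j=\alpha_j\sigma\sigma'-\beta_j\sigma^2,\qquad\alpha_j=\lambda_j'(0),$$
for some constants $\beta_j$. Since $\lambda_j$ has no zero in $(0,1)$, neither has $\sigma$. Therefore $\omega\ge-\pi^2$.

By (C.6) and analyticity, the identity
$$
\{\lambda_1'(T_1)-\lambda_2'(T_2)\}\Phi(z)=2\Phi'(z)\{\lambda_1(T_1)+\lambda_2(T_2)\}
$$
holds on the whole square. Letting $u\to0$ gives $(\alpha_1-\alpha_2)\Phi(1-v)=0$, so $\alpha_1=\alpha_2$. The other sides of the square show likewise that all $\alpha_j$ have a common value $\alpha$.

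*Step 4: integration.* By (C.3), we now have $\lambda_j'=2X\lambda_j-\alpha$. By (C.1), $\sum_j\varepsilon_j\ln\lambda_j(T_j)=0$. Differentiating this identity and using (C.2), we obtain
$$
2\sum_j\varepsilon_jX(T_j)\,dT_j=\alpha\sum_j\varepsilon_j\frac{dT_j}{\lambda_j(T_j)}=0 .
$$
So $\sigma_1\sigma_4/(\sigma_2\sigma_3)$ is a positive constant, which is (3.1). ∎

**Proof of Theorem 4.2.** Since $\mathcal L$ is Fredholm, we can choose finitely many generators $v^1,\dots,v^n$, at least one of the form (B.4), such that
$$
\mathcal A(\varphi,\mu)=\mathcal L\varphi+\sum_\nu\mu_\nu v^\nu
$$
maps $E^d\times\mathbb R^n$ onto $Y$. The kernel of $\mathcal A$ has finite dimension, so $\mathcal A$ has a bounded right inverse $\mathcal R$ on $Y$. By Lemma B.3(b) with $\ell=0$, $\mathcal R$ also maps $Y\cap E^1$ boundedly into $E^{d+1}\times\mathbb R^n$.

Let
$$\mathcal B=\{(\varphi,\mu)\in E^{d+1}\times[-1,1]^n:\|\varphi\|_{d+1}\le1\}.$$
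Its closure $\bar{\mathcal B}$ in $E^d\times\mathbb R^n$ is compact and convex. Take $h=h_{N,\mu}$ and $\eta=\eta_N$ from Lemma B.2. For large $N$, define on $\bar{\mathcal B}$
$$
\mathcal E_N(\varphi,\mu)=e(h)+\mathcal N_h(\eta\varphi),\qquad\varrho_N=\eta^{-1}\mathcal E_N-\mathcal A .
$$
Here $\mathcal E_N$ is the difference between the Kendall laws of $\tilde c=c+h+\boldsymbol\partial G$ and those of $c$, where $G$ is built from $\eta\varphi$ by (B.7). Thus $\mathcal E_N$ takes values in $E_*$. By Lemma B.4, $\varrho_N$ takes values in $Y$.

By Lemmas B.2 and B.3, $\varrho_N$ is continuous on $\bar{\mathcal B}$ and $\sup_{\mathcal B}\|\varrho_N\|_1\to0$. For large $N$, the map $-\mathcal R\varrho_N$ therefore sends $\mathcal B$ into $\mathcal B$. By continuity it sends $\bar{\mathcal B}$ into $\bar{\mathcal B}$. Schauder's theorem provides a fixed point $(\varphi,\mu)$. At this point $\mathcal A=-\varrho_N$, that is, $\mathcal E_N=0$. Hence $\tilde K_s=K_s$ for all $s\in\mathcal S$.

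By Lemma B.3(a), the equation $\mathcal E_N=0$ reads
$$\eta\,b_s\varphi_s^{(d)}=-e(h)_s-R_s.$$
So $\varphi\in E^{d+\ell}$ implies $\varphi\in E^{d+\ell+1}$, and $\tilde c$ is infinitely differentiable.

Finally, $\|\boldsymbol\partial G\|_0=O(\eta)$, while $\|h\|_{L^2}/\eta\to\infty$. Thus $\tilde c\ne c$ for large $N$. The difference $\tilde c-c$ is supported in a fixed compact set and tends to zero uniformly. ∎

**Proof of Theorems 3.1 and 4.1.** Let $C$ be exceptional, and let $\tilde C$ be absolutely continuous with the same Kendall functions. Proposition 3.2 or 4.1 gives $\int(\tilde C-C)^2d\tilde C=0$, and Lemma A.1 gives $\tilde C=C$. The converse is Theorem 4.2 with $\mathcal S=\mathbb S^d$. ∎

**Proof of Corollary 5.1.** Parts (a) and (c) follow from Proposition 3.1 and Theorems 3.1 and 4.1.

For (b), note that the density (3.2) is bounded when $\omega>-\pi^2$. The Gaussian, Student, Clayton, Gumbel and Joe copulas in question have unbounded densities, so they can be exceptional only by being Cauchy copulas. A Cauchy copula has tail dependence at all four corners, which excludes all of them except the Student family. In that family Kendall's tau determines $\rho$, and the tail dependence coefficient then determines $\nu$.

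A Farlie–Gumbel–Morgenstern density is bounded, and it equals $1+\theta-2\theta v$ on the side $u=0$. If it were of the form (3.2), then $\omega>-\pi^2$ and
$$(1+\theta-2\theta v)\{\sigma(1-v)+\kappa\sigma(v)\}^2=\kappa\sigma(1)\ne0.$$
By analyticity this would hold for all real $v$, which is impossible for $\theta\ne0$. ∎
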